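\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hgt}{ht}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\CA}{\mathcal C}
\newcommand{\conv}{\boxtimes}
\newcommand{\ket}[1]{|#1\rangle}
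\newcommand{\Tp}{T_{\mathrm{pure}}}
\newcommand{\Ts}{T_{\mathrm{sym}}}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=3pt,topsep=4pt}

\title{\bfseries The cost of incompatible weights in quantum convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of discrete quantum convolution is submodular when every input keeps one fixed weight. We study how much is lost without this compatibility, for qudits of odd prime dimension $d$ and uniformly in the number of qudits. For the beam splitter with coefficients $(s,t)$, the best constant in the quantum Ruzsa triangle inequality lies between $k/20$ and $k$, where $k$ is the least absolute value of an integer congruent to $s/t$ modulo $d$. It equals one exactly when $s=\pm t$. On pure states, where the Ruzsa divergence is an entanglement entropy, the best constant is $(\log d)^{1/2+o(1)}$ for almost all beam splitters as $d\to\infty$. We also classify the inequalities that bound the entropy gain of one added input by a nonnegative combination of its gains under other weights. In particular, the known sufficient condition for weighted convolutional strong subadditivity is necessary. Finally, for $m$ identical inputs with arbitrary nonzero weights, we determine the optimal Pl\"unnecke exponent up to a factor $m^{o(1)}$. The lower bounds are explicit examples. The upper bounds use submodularity on a lattice of subspaces and a construction from fast matrix multiplication.
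\end{abstract}

\section{Introduction}

Entropic additive combinatorics compares the entropies of different sums of independent random variables. Its basic inequalities, due to Ruzsa \cite{Ruzsa}, Tao \cite{Tao}, and Madiman, Marcus, and Tetali \cite{MMT} among others, involve sums and differences. Once other coefficients are allowed, the constants depend on the arithmetic of those coefficients. This dependence is the subject of the theory of sums of dilates \cite{Bukh,BushZhao,KL,ConlonLim,WSV}.

In quantum convolution such coefficients are present from the start. The convolution $\rho\conv_{s,t}\sigma$ of Bu, Gu, and Jaffe \cite{BGJPNAS,BGJRuzsa} is one output of a beam splitter over $\F_d$ with $s^2+t^2=1$. Its Ruzsa divergence is $D_{Rz}(\rho\Vert\sigma)=S(\rho\conv_{s,t}\sigma)-S(\rho)$. A basic question is for which $T$ the inequality
\begin{equation}\label{intro-triangle}
 D_{Rz}(\rho\Vert\tau)\le T\,\big(D_{Rz}(\rho\Vert\sigma)+D_{Rz}(\sigma\Vert\tau)\big)
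\end{equation}
holds for all states on any number of qudits.

Goodarzi \cite{Goodarzi} recently proved \eqref{intro-triangle} with $T=1$ for $s=t$, settling a conjecture of \cite{BGJRuzsa}. The same work establishes convolutional strong subadditivity and Pl\"unnecke--Ruzsa inequalities. All of these follow from a submodularity theorem in which each input carries a single \emph{global weight}, shared by every convolution in which it appears. This hypothesis is restrictive: there are about $d$ pairs $(s,t)$, and at most two of them have $s=t$. That paper leaves open whether its compatibility condition for strong subadditivity is necessary, and it notes that Tao's difference form of the triangle inequality, the case $s=-t$, does not follow automatically.

In this paper, we determine how far these three inequalities extend beyond global weights. They behave very differently. Strong subadditivity fails by an unbounded factor. The triangle inequality survives, with a constant that is typically of order $d$ for mixed states and about $\sqrt{\log d}$ for pure states. The Pl\"unnecke--Ruzsa exponent grows only logarithmically with the size of the weights.

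\subsection{Main results}

Throughout, $d$ is an odd prime. For $x\in\F_d$, let $\|x\|$ be the least absolute value of an integer representing $x$.

\begin{itemize}
\item For every beam splitter, the best constant in \eqref{intro-triangle} satisfies
\begin{equation}
 \tfrac1{20}\,\|s/t\|\le T(s,t)\le\|s/t\|,
\end{equation}
and $T(s,t)=1$ if and only if $s=\pm t$ (Theorem~\ref{triangle theorem} and Corollary~\ref{triangle corollary}). The lower bound needs only one qudit. The upper bound includes the quantum version of Tao's inequality.

\item Let $\Tp(s,t)$ be the best constant for pure states. For all but $d^{1/2+o(1)}$ pairs $(s,t)$,
\begin{equation}\label{intro-pure}
 \Tp(s,t)=(\log d)^{1/2+o(1)}
\end{equation}
(Theorem~\ref{pure theorem}). The same is true for the symmetrized Ruzsa divergence on arbitrary states. Exceptions to \eqref{intro-pure} occur in both directions: $\Tp$ has order $\log d$ when $t^2=2s^2$, and is at most one when $s^6=t^6$.

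\item We find all inequalities that bound the entropy gain of one added input by a nonnegative combination of its gains under other weights (Theorem~\ref{packing theorem}). They are generated by a finite-field Stam inequality and the nonnegativity of gains. Consequently the compatibility condition of \cite{Goodarzi} for weighted convolutional strong subadditivity is necessary, even if the gains are compared only up to a constant factor (Corollary~\ref{ssa corollary}).

\item For $m\ge2$ copies of a state with nonzero weights $q=(q_1,\ldots,q_m)$, put $\hgt(q)=\min_{c\ne0}\max_i\|cq_i\|$. The least exponent $\Pi(q)$ with which the balanced quantum doubling constant controls their entropy growth satisfies
\begin{equation}\label{intro-plunnecke}
 \tfrac17\big(m+\log_2\hgt(q)\big)\le\Pi(q)\le e^{C\sqrt{\log m}}\big(m+\log_2\hgt(q)\big),
\end{equation}
with $C$ absolute (Theorem~\ref{plunnecke theorem}). For equal weights, $\Pi=m-1$ by \cite{Goodarzi}.
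\end{itemize}

The closest classical results to \eqref{intro-plunnecke} concern the size of a sum of $m$ dilates of a set with $b$-bit coefficients. Bukh \cite{Bukh} obtained the exponent $O(mb)$, and Bush and Zhao \cite{BushZhao} obtained $O(mb/\log(m+b))$ for comparable $m$ and $b$. An entropy bound of either strength would give only $(\log d)^{1-o(1)}$ in our proof of \eqref{intro-pure}. We need a bound that is nearly linear in $m+b$.

\subsection{Proof method}

We replace subsets of inputs by subspaces of linear forms in the inputs. Each subspace defines a Weyl twirl and hence an entropy, and lines recover the convolution entropies. The twirls commute, so this entropy is submodular by the commuting-square form of strong subadditivity \cite{Petz,GJL}. Convolutions with different weights can then be compared in one lattice.

For copies of a single state, the lattice assigns to each matrix $M$ an entropy cost $\Gamma(M)$ with
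\begin{equation}\label{intro-cost}
 \Gamma(MM')\le\Gamma(M)+\Gamma(M'),\qquad \Gamma(M\oplus M')=\Gamma(M)+\Gamma(M').
\end{equation}
The first property bounds the cost in terms of a circuit for $M$. The second allows one circuit to serve many copies of $M$. It is known from rectangular matrix multiplication that an $m\times m$ matrix can be applied to many vectors with $m^{1+o(1)}$ operations per vector \cite{LottiRomani}. We prove the version that we need directly, by a group-algebra construction in the style of Cohn, Kleinberg, Szegedy, and Umans \cite{CKSU}.

The lower bound for mixed states uses binomial distributions at three scales. For pure states, we take coherent superpositions over progressions of the type introduced by Konyagin and \L aba \cite{KL} for transcendental dilates, whose classical extremality was shown by Conlon and Lim \cite{ConlonLim}. We prove that suitably paired superpositions generate little entanglement, although both beam-splitter outputs have large support.

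\paragraph{Organization of the paper.}
Section~\ref{prelim section} sets up notation, and Section~\ref{method section} develops the subspace entropy and the cost $\Gamma$. Section~\ref{triangle section} treats the triangle inequalities. Section~\ref{further section} treats strong subadditivity and repeated inputs, and Section~\ref{conclusion section} records the remaining gaps.

\section{Preliminaries}\label{prelim section}

We follow the conventions of \cite{BGJRuzsa,Goodarzi}. Logarithms are natural unless a base is shown, $S$ is the von Neumann entropy, and $H$ is the Shannon entropy. The letter $C$ denotes a positive absolute constant that may change between occurrences.

\subsection{Weyl operators and weighted convolutions}

The phase space of $n$ qudits is $V^n=\F_d^n\times\F_d^n$, with symplectic form $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$. With $\omega_d=e^{2\pi i/d}$, the Weyl operators act by $w(p,q)\ket j=\omega_d^{p\cdot(j+q/2)}\ket{j+q}$ and satisfy $w(x)w(y)=\omega_d^{[x,y]/2}w(x+y)$. Every state has the expansion
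\[
 \rho=d^{-n}\sum_{x\in V^n}\Xi_\rho(x)w(x),\qquad \Xi_\rho(x)=\Tr[\rho\,w(-x)].
\]

A weight vector $q\in(\F_d^\times)^m$ is \emph{admissible} if $\sum_iq_i^2=c^2$ for some $c\ne0$. In that case the Weyl relation shows that $\Phi^*(w(x))=\bigotimes_iw(q_ix/c)$ defines a unital $*$-homomorphism. The weighted convolution of \cite{Goodarzi} is the state $\CA_q=\Phi(\rho_1\otimes\cdots\otimes\rho_m)$, with characteristic function $\prod_i\Xi_{\rho_i}(q_ix/c)$.

An \emph{admissible pair} consists of $s,t\in\F_d^\times$ with $s^2+t^2=1$. The corresponding convolution $\rho\conv_{s,t}\sigma$ is the first marginal of $U_{s,t}(\rho\otimes\sigma)U_{s,t}^\dagger$, where
\begin{equation}\label{beam-splitter}
 U_{s,t}\ket{i,j}=\ket{si+tj,\,-ti+sj}.
\end{equation}
There are no admissible pairs for $d\le5$, and at least $d-5$ in general. Each ratio $t/s$ comes from at most two of them.

\subsection{Ruzsa divergences and triangle constants}

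For a fixed admissible pair, the divergence $D_{Rz}$ was defined in the introduction. Its symmetrization and the quantum doubling constant are \cite{BGJRuzsa}
\[
 d_{Rz}(\rho,\sigma)=\tfrac12\big(D_{Rz}(\rho\Vert\sigma)+D_{Rz}(\sigma\Vert\rho)\big),\qquad
 \delta[\rho]=\exp D_{Rz}(\rho\Vert\rho).
\]
We write $T(s,t)$ for the least $T$ such that \eqref{intro-triangle} holds for every $n$ and all $n$-qudit states. Restricting all three states to be pure defines $\Tp(s,t)$. Replacing $D_{Rz}$ by $d_{Rz}$, for arbitrary states, defines $\Ts(s,t)$.

\section{The subspace-entropy method}\label{method section}

\subsection{Entropy of a space of linear forms}

Attach a formal symbol $X_i$ to each of the $n$-qudit inputs $\rho_1,\ldots,\rho_m$, and identify $q\in\F_d^m$ with the form $q\cdot X=\sum_iq_iX_i$. Different symbols may carry copies of the same state. Put $\varrho=\bigotimes_i\rho_i$, and write $w(\mathbf x)=\bigotimes_iw(x_i)$ for $\mathbf x\in(V^n)^m=\F_d^m\otimes V^n$.

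\begin{definition}[Subspace entropy]
For a subspace $W\subseteq\F_d^m$, let $\cE_W$ be the uniform average of the conjugations by $w(\mathbf y)$, $\mathbf y\in W^\perp\otimes V^n$. Set
\begin{equation}
 h(W)=S(\cE_W\varrho)-(m-\dim W)\,n\log d .
\end{equation}
For a list of forms, $h(L_1,\ldots,L_k)$ is the value of $h$ on their span.
\end{definition}

By the Weyl relation, $\cE_W$ fixes $w(\mathbf x)$ for $\mathbf x\in W\otimes V^n$ and annihilates every other Weyl operator. Hence $\cE_U\cE_W=\cE_{U\cap W}$.

\begin{proposition}\label{subspace proposition}
The function $h$ has the following properties.
\begin{enumerate}
\item We have $h(0)=0$ and $h(X_i)=S(\rho_i)$. Unused inputs do not affect $h$, and $h(U+W)=h(U)+h(W)$ when $U$ and $W$ involve disjoint sets of symbols.
\item If $q$ is admissible, then $h(q\cdot X)=S(\CA_q)$. If the inputs are diagonal and the $X_i$ are read as independent random variables with the corresponding laws, then $h(L_1,\ldots,L_k)=H(L_1,\ldots,L_k)$.
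\item For all subspaces, $h(U)+h(W)\ge h(U\cap W)+h(U+W)$.
\item Let $A$ be a set of symbols. Let $W_A$ consist of the forms in $W$ that involve only $A$, and let $W^A$ be the image of $W$ when the symbols in $A$ are set to zero. Then
\begin{equation}\label{splitting}
 h(W)\ge h(W_A)+h(W^A).
\end{equation}
In particular, $h(L+L')\ge h(L)$ if $L\ne0$ and $L'$ involve disjoint symbols.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), the state $\cE_0\varrho$ is maximally mixed, and the twirl of the full space is the identity map. When a subspace is a direct sum along a partition of the symbols, both its twirl and $\varrho$ are tensor products along that partition.

For (ii), the Weyl expansion gives $\cE_{\langle q\rangle}\varrho=d^{-n(m-1)}\Phi^*(\CA_q)$. Since $\Phi^*$ is a unital $*$-homomorphism of full matrix algebras, this is unitarily equivalent to the product of $\CA_q$ with a maximally mixed state of dimension $d^{n(m-1)}$. On diagonal states, $\cE_W$ adds a uniform element of $W^\perp\otimes\F_d^n$ to $(X_1,\ldots,X_m)$. The cosets of that subgroup are labeled by the values of the forms in $W$, which gives the second claim.

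For (iii), any average $\cE$ over a group of unitary conjugations satisfies $S(\eta\Vert\cE\eta)=S(\cE\eta)-S(\eta)$, where $S(\cdot\Vert\cdot)$ is the relative entropy. Data processing under $\cE_W$ therefore gives
\[
 S(\cE_U\varrho)-S(\cE_{U+W}\varrho)=S(\cE_{U+W}\varrho\,\Vert\,\cE_U\varrho)
 \ge S(\cE_W\varrho\,\Vert\,\cE_{U\cap W}\varrho)=S(\cE_{U\cap W}\varrho)-S(\cE_W\varrho).
\]
The dimension terms cancel. This is the argument of \cite{Petz,GJL}.

For (iv), apply (iii) with $U$ the span of $A$. Then $U\cap W=W_A$, and $h(U+W)=h(U)+h(W^A)$ by (i).
\end{proof}

No admissibility is needed to define $h$. If $X$ carries $\rho$ and $Y$ carries $\sigma$, we may thus put
\begin{equation}
 D_\lambda(\rho\Vert\sigma)=h(X+\lambda Y)-h(X)\ge0,\qquad\lambda\in\F_d^\times .
\end{equation}
For an admissible pair, $D_{Rz}=D_{t/s}$.

The next inequality lets the weight of an added input be split into parts. Its proof is modeled on Zamir's data-processing proof of Stam's inequality for Fisher information \cite{Zamir}.

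\begin{proposition}[Finite-field Stam inequality]\label{stam proposition}
Let $L_1,\ldots,L_k,Z$ be nonzero forms in pairwise disjoint sets of symbols, and let $\theta_1,\ldots,\theta_k\in\F_d$. With $L=\sum_jL_j$ and $\theta=\sum_j\theta_j$,
\begin{equation}\label{stam}
 h(L+\theta Z)-h(L)\le\sum_{j=1}^k\big(h(L_j+\theta_jZ)-h(L_j)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $W$ be spanned by the $k$ independent forms $L_j+\theta_jZ$, and let $U=\langle L,Z\rangle$. Then $U+W=\langle L_1,\ldots,L_k,Z\rangle$ and $U\cap W=\langle L+\theta Z\rangle$. Proposition~\ref{subspace proposition} gives
\[
 h(L+\theta Z)+\sum_jh(L_j)+h(Z)\le h(L)+h(Z)+h(W),\qquad h(W)\le\sum_jh(L_j+\theta_jZ).\qedhere
\]
\end{proof}

The case $(\theta_1,\theta_2)=(1,0)$ is the diminishing-returns law of \cite{Goodarzi}.

\subsection{The entropy cost of a matrix}

In this subsection all symbols carry the same state $\rho$.

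\begin{definition}
For a $k\times m$ matrix $M$ over $\F_d$, take columns $X$ and $Y$ of $m$ and $k$ distinct symbols, and set
\[
 \Gamma(M)=\Gamma_\rho(M)=h(Y-MX)-kS(\rho),\qquad \gamma=\max\{\Gamma(1),\Gamma(-1)\}.
\]
Integer matrices are read modulo $d$.
\end{definition}

For scalars, $\Gamma(0)=0$ and $\Gamma(\nu)=\Gamma(1/\nu)=D_{-\nu}(\rho\Vert\rho)$ when $\nu\ne0$.

\begin{proposition}\label{cost proposition}
The cost $\Gamma$ satisfies \eqref{intro-cost}, is invariant under row and column permutations, and does not increase on passing to a submatrix. If a matrix is cut into a grid of blocks, its cost is at most the sum of their costs. Moreover,
\begin{equation}\label{scalar-cost}
 \gamma\le2\Gamma(\nu),\qquad \Gamma(\pm2)\le4\gamma,\qquad \Gamma(c)\le7\gamma\log_2(2|c|)
\end{equation}
for all $\nu\in\F_d^\times$ and all nonzero integers $c$.
\end{proposition}

\begin{proof}
Additivity follows from Proposition~\ref{subspace proposition}(i), and permutation invariance is clear. To delete column $j$, use \eqref{splitting} with $A=\{X_j\}$. To delete row $i$, use it with $A$ the set of all symbols other than $Y_i$.

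For products, let $W$ be spanned by $Z-MY$ and $Y-M'X$, and let $A$ consist of the symbols in $Z$ and $X$. Then $W_A=\langle Z-MM'X\rangle$ and $W^A=\langle Y\rangle$, so
\[
 h(Z-MM'X)+h(Y)\le h(W)\le h(Z-MY)+h(Y-M'X).
\]
For one block above another, the block bound is submodularity for two subspaces with zero intersection. For blocks $M,M'$ side by side, apply submodularity to $\langle Y-MX,X'\rangle$ and $\langle Y-M'X',X\rangle$. Their sum is the whole space, and their intersection is $\langle Y-MX-M'X'\rangle$.

Next, $\Gamma(1)\le\Gamma(\nu)+\Gamma(1/\nu)=2\Gamma(\nu)$. Also $h(X+X')\le h(Y-\nu X-\nu X')$, so $\Gamma(-1)\le\Gamma((\nu\ \ \nu))\le2\Gamma(\nu)$. The factorization $x+y=(1\ \ 1)(x\ \ y)^{\mathsf T}$ gives $\Gamma(x+y)\le\Gamma(x)+\Gamma(y)+2\gamma$, and hence $\Gamma(\pm2)\le4\gamma$. Finally, for $|c|\ge2$ write $c=2c'+e$ with $1\le|c'|\le|c|/2$ and $e\in\{0,\pm1\}$. Then $\Gamma(c)\le\Gamma(c')+7\gamma$, and induction finishes the proof.
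\end{proof}

Summing over entries bounds the cost of an $m\times m$ sign matrix by $m^2\gamma$. Treating many copies at once gives a much better bound.

\begin{theorem}\label{matrix theorem}
Let $m\ge2$. Every $m\times m$ matrix $M$ with entries in $\{0,\pm1\}$ satisfies $\Gamma(M)\le m\,e^{C\sqrt{\log m}}\gamma$.
\end{theorem}

\begin{proof}
Let $f(a,B)$ be the maximum of $\Gamma(M)/a$ over the $a\times a$ integer matrices with entries of absolute value at most $B$. Fix $k\ge2$ and put $r=2^k-1$. We claim that
\begin{equation}\label{recursion}
 f(ra,B)\le8f(a,r^3B)+160\,kr\gamma .
\end{equation}

Let $M$ have size $ra$ and entries bounded by $B$. Put $G=\F_2^k$ and cut $M$ into $a\times a$ blocks $M_{ij}$, indexed by $i,j\in G\setminus\{0\}$. Call an element of $G\times G$ \emph{full} if both of its entries are nonzero. The group $\cG=(G\times G)^r$ has order $(r+1)^{2r}\le8r^{2r}$. For $z\in\cG$, set $\beta(z)=M_{ij}$ if $z$ has exactly one nonzero component and that component is the full pair $(i,j)$. Otherwise set $\beta(z)=0$. Consider the block matrix
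\[
 K=\big(\beta(x+y)\big)_{x,y\in\cG}.
\]

We first find many copies of $M$ in $K$. Let $1\le b\le r$, let $v$ be a list of $r-1$ full pairs, and let $i,j\ne0$. Inserting $(i,0)$ into $v$ at position $b$ gives an element $x(b,v,i)\in\cG$. Inserting $(0,j)$ instead gives $y(b,v,j)$. If $b\ne b'$, then $x(b,v,i)+y(b',v',j)$ is nonzero at both positions $b$ and $b'$. If $b=b'$, it equals $(i,j)$ at position $b$, and it vanishes elsewhere exactly when $v=v'$. These rows and columns therefore form a direct sum of $r\cdot r^{2(r-1)}$ copies of $M$, and
\begin{equation}\label{copies}
 r^{2r-1}\,\Gamma(M)\le\Gamma(K).
\end{equation}

On the other hand, $K$ is a convolution on $\cG\cong\F_2^{2kr}$. Let $F$ be the $2kr$-fold tensor power of $F_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, which is invertible since $d$ is odd. Then
\[
 K=(F^{-1}\otimes I_a)\Big(\bigoplus_\chi\widehat\beta(\chi)\Big)(F\otimes I_a),\qquad \widehat\beta(\chi)=\sum_z\chi(z)\beta(z),
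\]
where $\chi$ runs over the $\pm1$-valued characters of $\cG$. As $\beta$ is supported on at most $r^3$ points, the middle factor costs at most $a|\cG|f(a,r^3B)$. The matrix $F\otimes I_a$ is a product of $2kr$ matrices, each a permuted direct sum of $a|\cG|/2$ copies of $F_2$. The same holds for its inverse with $F_2^{-1}$. Summing over entries gives $\Gamma(F_2)\le4\gamma$ and $\Gamma(F_2^{-1})\le16\gamma$. Hence
\[
 \Gamma(K)\le a|\cG|\big(f(a,r^3B)+20kr\gamma\big),
\]
and \eqref{copies} yields \eqref{recursion}.

Now take $\ell=\lceil\sqrt{\log_2m}\,\rceil$ and $k=\ell+1$, so that $m\le r^\ell\le2^{3\ell}m$. Iterating \eqref{recursion} and using \eqref{scalar-cost}, we get
\[
 f(r^\ell,1)\le8^\ell\big(f(1,r^{3\ell})+23kr\gamma\big)\le8^\ell\big(7+21k\ell+23kr\big)\gamma\le e^{C\ell}\gamma .
\]
Padding the given matrix with zeros to size $r^\ell$ completes the proof.
\end{proof}

As in \cite{Bukh}, binary expansion reduces general coefficients to this case.

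\begin{corollary}\label{row corollary}
If $m\ge2$, $b\ge1$, and $c$ is a row of $m$ integers with $|c_i|<2^b$, then $\Gamma(c)\le(m+b)\,e^{C\sqrt{\log m}}\gamma$.
\end{corollary}

\begin{proof}
Write $c=R_bM$, where $R_b=(1,2,\ldots,2^{b-1})$ and $M$ is a $b\times m$ matrix with entries in $\{0,\pm1\}$. Since $R_b=(1\ \ 2R_{b-1})$, we have $\Gamma(R_b)\le5b\gamma$. Cut $M$ into $\lceil b/m\rceil$ blocks with at most $m$ rows each, and apply Theorem~\ref{matrix theorem}.
\end{proof}

\section{Triangle inequalities for arbitrary beam splitters}\label{triangle section}

\subsection{Arbitrary states}

We allow the three divergences to use different ratios. The parameter $\kappa$ below measures their incompatibility, and global weights correspond to $\kappa=1$.

\begin{theorem}\label{triangle theorem}
Let $\kappa,\lambda,\lambda'\in\F_d^\times$. All states $\rho,\sigma,\tau$ satisfy
\begin{equation}\label{general-triangle}
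 D_{\kappa\lambda\lambda'}(\rho\Vert\tau)\le\|\kappa\|\,\big(D_\lambda(\rho\Vert\sigma)+D_{\lambda'}(\sigma\Vert\tau)\big).
\end{equation}
Even for diagonal states of one qudit, the factor $\|\kappa\|$ cannot be replaced by a number smaller than $\max\{1,\|\kappa\|/20\}$. If $d\ge7$ and $\kappa\ne\pm1$, it cannot be replaced by $1$.
\end{theorem}

\begin{proof}
Let $X$, $Y$, $Z$ be the symbols of $\rho$, $\sigma$, $\tau$, multiplied by $1$, $\lambda$, $\lambda\lambda'$ respectively. The three divergences become
\[
 \Delta=h(X+\kappa Z)-h(X),\qquad \Delta_1=h(X+Y)-h(X),\qquad \Delta_2=h(Y+Z)-h(Y).
\]
Put $k=\|\kappa\|$, so that $\kappa=\pm k$.

\emph{Upper bound.} Take copies $Y_1,\ldots,Y_k$ of $Y$, and let $L=X+Y_1+\cdots+Y_k$. Diminishing returns gives $h(L)\le h(X)+k\Delta_1$. If $\kappa=k$, apply \eqref{stam} with coefficient $0$ on $X$ and coefficient $1$ on each $Y_j$:
\[
 h(X+kZ)\le h(L+kZ)\le h(L)+k\Delta_2 .
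\]
If $\kappa=-k$, let $W=\langle L,Y_1+Z,\ldots,Y_k+Z\rangle$ and $A=\{X,Z\}$. Then $W_A=\langle X-kZ\rangle$ and $W^A=\langle Y_1,\ldots,Y_k\rangle$. By \eqref{splitting},
\[
 h(X-kZ)+kh(Y)\le h(W)\le h(L)+kh(Y+Z).
\]
In both cases $\Delta\le k(\Delta_1+\Delta_2)$.

\emph{Lower bound.} For diagonal inputs, $X,Y,Z$ are arbitrary independent random variables in $\F_d$. Taking $X=Y=0$ shows that the factor is at least one.

Let $B_j$ denote a sum of $j$ fair bits in $\Z$. Take $X,Y,Z$ to be the reductions modulo $d$ of independent variables $B_N,B_M,B_1$, where
\[
 N=\lfloor k^2/8\rfloor,\qquad M=\lfloor k/\sqrt8\rfloor .
\]
A bit with probabilities $(1\pm x)/2$ has entropy $\log2-\varphi(x)$, where $\varphi(x)=\sum_{l\ge1}x^{2l}/(2l(2l-1))$. Thus
\begin{equation}\label{bit}
 x^2/2\le\varphi(x)\le x^2\log2 .
\end{equation}
Given $B_{j+1}$, its last summand has bias $x=2B_{j+1}/(j+1)-1$, and $\E x^2=1/(j+1)$. The mutual information between the two is $H(B_{j+1})-H(B_j)$, which is therefore at most $\log2/(j+1)$. The quantities $\Delta_1=I(Y;X+Y)$ and $\Delta_2=I(Z;Y+Z)$ are bounded by their values before reduction modulo $d$. Hence
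\begin{equation}\label{binomial-upper}
 \Delta_1+\Delta_2\le\Big(\frac M{N+1}+\frac1{M+1}\Big)\log2\le\frac{2\sqrt8\log2}{k}<\frac{3.93}k .
\end{equation}

Since $1-Z$ has the law of $Z$, we may assume that $\kappa=k$. Let $r$ be an integer nearest to $d/(2k)>1$, and put $\vartheta=2\pi r/d$. Then $k\vartheta\in[2\pi/3,4\pi/3]$. Put $\epsilon=2Z-1\in\{\pm1\}$ and
\[
 R=\sin\big(\vartheta(B_N-N/2)+\epsilon k\vartheta/2\big).
\]
The variable $R$ is a function of $X+kZ\in\F_d$. As $B_N$ has variance $N/4\le k^2/32$,
\[
 \E[\epsilon R]=\sin(k\vartheta/2)\,\E\cos\big(\vartheta(B_N-N/2)\big)\ge\frac{\sqrt3}2\Big(1-\frac{\vartheta^2N}8\Big)\ge\frac{\sqrt3}2\Big(1-\frac{\pi^2}{36}\Big).
\]
By \eqref{bit} and Cauchy--Schwarz,
\[
 \Delta=I(Z;X+kZ)\ge\tfrac12\,\E\big[\E(\epsilon\mid X+kZ)^2\big]\ge\tfrac12\big(\E[\epsilon R]\big)^2>0.197 .
\]
Together with \eqref{binomial-upper}, this gives $\Delta>\frac k{20}(\Delta_1+\Delta_2)$.

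Finally, let $d\ge7$ and $k\ge2$, and take $Y$ uniform on $\{0,1\}$. If $k\ge3$, take $X$ uniform on $\{0,1,2\}$ and $Z$ uniform on $\{0,1\}$. If $k=2$, exchange these two laws. In either case $X+\kappa Z$ is uniform on six points, while
\[
 H(X+Y)+H(Y+Z)-H(Y)=\log3+\tfrac56\log2<\log6 .
\]
Thus $\Delta>\Delta_1+\Delta_2$.
\end{proof}

\begin{corollary}[Quantum Ruzsa triangle constant]\label{triangle corollary}
Every admissible pair satisfies $\|s/t\|/20\le T(s,t)\le\|s/t\|$. Moreover, $T(s,t)=1$ if and only if $s=\pm t$.
\end{corollary}

\begin{proof}
Take $\lambda=\lambda'=t/s$ and $\kappa=s/t$, and recall that $d\ge7$.
\end{proof}

\begin{remark}
For $t=-s$, the corollary reads
\[
 S(\rho\conv_{s,-s}\tau)+S(\sigma)\le S(\rho\conv_{s,-s}\sigma)+S(\sigma\conv_{s,-s}\tau).
\]
On diagonal states this is Tao's triangle inequality \cite{Tao}, and our proof for $\kappa=-1$ reduces to his. At the other extreme, for any $\varepsilon>0$, all but at most $4\varepsilon d$ admissible pairs have $T(s,t)\ge\varepsilon d/20$.
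\end{remark}

\subsection{Pure states and the symmetrized divergence}

For pure inputs, $D_{Rz}$ is the entanglement entropy created by the beam splitter. The binomial example relies on the asymmetry of $D_{Rz}$, and the best constant is now much smaller.

\begin{theorem}\label{pure theorem}
Let $T_*$ denote either $\Tp$ or $\Ts$.
\begin{enumerate}
\item As $d\to\infty$, all but $d^{1/2+o(1)}$ admissible pairs satisfy
\begin{equation}
 \frac{\sqrt{\log d}}{C\log\log d}\le T_*(s,t)\le e^{C\sqrt{\log\log d}}\sqrt{\log d}.
\end{equation}
\item Every admissible pair satisfies $T_*(s,t)\le C\log d$. If $t^2=2s^2$, then also $T_*(s,t)\ge C^{-1}\log d$.
\item If an admissible pair has $s^6=t^6$, then $\Tp(s,t)\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Pairs with $t^2=2s^2$ exist when $d\equiv\pm1\pmod{24}$. When $d\equiv1\pmod{12}$, a primitive cube root of unity $\lambda$ is the ratio of an admissible pair, because $1+\lambda^2=-\lambda^4$ is a square. Here $k=\|1/\lambda\|$ satisfies $k^2+k+1\ge d$. For this beam splitter the triangle inequality holds with constant one on pure states, whereas mixed states require a constant of at least $(\sqrt d-1)/20$.
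\end{remark}

We first construct the example behind (i), using Laurent polynomials in an indeterminate $\xi$. For an integer $a\ge2$, put $N_i=2^{a-|i|}$ and
\begin{equation}\label{progression}
 \cB=\Big\{\sum_{|i|<a}u_i\xi^i:\ u_i\in\Z,\ 0\le u_i<N_i\Big\},\qquad |\cB|=2^{a^2}.
\end{equation}

\begin{proposition}\label{entanglement proposition}
The unit vector $\Psi=|\cB|^{-1}\sum_{u,v\in\cB}\ket{u+\xi v}\ket{u-v}$ has entanglement entropy at most $Ca\log a$.
\end{proposition}

\begin{proof}
Write $y=u+\xi v$ and $e=u-v$. The pair $(y,e)$ determines $(u,v)$, since $y-e=(1+\xi)v$. The coefficients of $y$ are indexed by $-a<j\le a$ and satisfy
\begin{equation}\label{digits}
 0\le y_j<3N_j .
\end{equation}
For $|i|<a$, put $\alpha_i(y)=\sum_{j\le i}(-1)^{i-j}y_j$. Give each $y\in\cB+\xi\cB$ the label
\[
 \Big(y(-1),\ \big(\lfloor a^2\alpha_i(y)/N_i\rfloor\big)_{|i|<a}\Big).
\]
By \eqref{digits}, $|y(-1)|\le9\cdot2^a$. For $i\le0$ we have $|\alpha_i(y)|\le6N_i$. For $i>0$, summing over $j>i$ gives $|\alpha_i(y)-(-1)^iy(-1)|\le3N_i$. The number of labels is therefore at most
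\[
 (18\cdot2^a+1)(12a^2+1)^{2a-1}\le e^{Ca\log a}.
\]

Suppose that $y'$ has the same label as $y$. Then $y'-y$ vanishes at $-1$, so $y'-y=(1+\xi)z$ for an integer Laurent polynomial $z$ supported on $|i|<a$. Its coefficients are $z_i=\alpha_i(y')-\alpha_i(y)$, and hence $|z_i|\le\lfloor N_i/a^2\rfloor$.

Call $(u,v)$ \emph{interior} if each $u_i$ and each $v_i$ has distance at least $\lfloor N_i/a^2\rfloor$ from both $0$ and $N_i-1$. At most a fraction $8/a$ of the pairs are not interior. For an interior pair and any $y'$ as above, $(u+z,v+z)$ lies in $\cB^2$ and is mapped to $(y',e)$. Thus the amplitude $\Psi(\cdot,e)$ is constant on the entire label class of $y$.

Let $P$ be the orthogonal projection of $\ell^2(\cB+\xi\cB)$ onto the functions that are constant on label classes, and let $\eta$ be the first marginal of $\Psi$. We have shown that $P\otimes I$ preserves the amplitude at every interior pair. Consequently $\Tr[P\eta]\ge1-8/a$. Pinching by $P$ and $I-P$ does not decrease entropy, so
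\[
 S(\eta)\le\log2+\log\rank P+\frac8a\log|\cB|^2\le Ca\log a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pure theorem}]
Put $\lambda=t/s$ and $\mu=\lambda^2$. The second marginal of $U_{s,t}(\rho\otimes\sigma)U_{s,t}^\dagger$ is $\rho\conv_{-t,s}\sigma$. For pure inputs the two marginals have equal entropy, so
\begin{equation}\label{duality}
 D_\lambda(\rho\Vert\sigma)=D_{-1/\lambda}(\rho\Vert\sigma)=D_{-\lambda}(\sigma\Vert\rho)\qquad(\rho,\sigma\text{ pure}).
\end{equation}
If $\lambda^6=1$, then $-1/\lambda=\pm\lambda^2$. Part (iii) follows from \eqref{duality} for $\rho,\tau$ and \eqref{general-triangle} with $\kappa=\pm1$.

\emph{Upper bounds.} Two applications of \eqref{general-triangle} with $\kappa=1$ give, for all states,
\begin{equation}\label{detour}
 D_\lambda(\rho\Vert\tau)\le D_\lambda(\rho\Vert\sigma)+D_{1/\lambda}(\sigma\Vert\sigma)+D_\lambda(\sigma\Vert\tau).
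\end{equation}
The middle term is $\Gamma_\sigma(-\lambda)$. With $\kappa=\pm1$ we also get, for either sign,
\[
 \Gamma_\sigma(\mu)=D_{-\lambda^2}(\sigma\Vert\sigma)\le D_{\pm\lambda}(\sigma\Vert\rho)+D_\lambda(\rho\Vert\sigma).
\]
Thus $\Gamma_\sigma(\mu)\le2d_{Rz}(\rho,\sigma)$ always, and $\Gamma_\sigma(\mu)\le2D_{Rz}(\rho\Vert\sigma)$ for pure states by \eqref{duality}. Now \eqref{detour} and its symmetrization in $\rho,\tau$ show that
\begin{equation}\label{reduction}
 T_*(s,t)\le1+2\Lambda\quad\text{whenever}\quad\Gamma_\sigma(-\lambda)\le\Lambda\,\Gamma_\sigma(\mu)\text{ for all }\sigma .
\end{equation}
By \eqref{scalar-cost}, we can always take $\Lambda=14\log_2d$. This proves the upper bound in (ii).

For (i), let $b=\lceil(\tfrac12\log_2d)^{1/2}\rceil$. Discard $\lambda$ if $\mu$ is a root modulo $d$ of a nonzero integer polynomial of degree less than $b$ with coefficients of absolute value less than $2^b$. For large $d$ these polynomials are nonzero modulo $d$, so at most $2b\,2^{b(b+1)}=d^{1/2+o(1)}$ values are discarded.

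There are $2^{2b^2}>d$ pairs of polynomials of degree less than $b$ with coefficients in $[0,2^b)$. By the pigeonhole principle, the difference $(P,Q)\ne(0,0)$ of some two of them satisfies $P(\mu)+\lambda Q(\mu)=0$. For the remaining $\lambda$, neither $P(\mu)$ nor $Q(\mu)$ vanishes. Hence
\[
 \Gamma(-\lambda)\le\Gamma(P(\mu))+\Gamma(Q(\mu)).
\]
Each of $P(\mu)$ and $Q(\mu)$ is the product of its coefficient row with the column $v_b=(1,\mu,\ldots,\mu^{b-1})^{\mathsf T}$. This column consists of $1$ above $v_{b-1}\mu$, so $\Gamma(v_b)\le b(\gamma+\Gamma(\mu))$. Corollary~\ref{row corollary} and $\gamma\le2\Gamma(\mu)$ now give \eqref{reduction} with $\Lambda=b\,e^{C\sqrt{\log b}}$, as required.

\emph{Lower bound in (i).} Let $a=\lfloor\frac13\sqrt{\log_2d}\rfloor$. Discard $\lambda$ if it is a root modulo $d$ of a nonzero integer polynomial of degree at most $4a$ with coefficients of absolute value at most $2^{a+1}$. This removes at most $2^{4a^2+O(a)}\le d^{4/9+o(1)}$ values. For any other $\lambda$, evaluation at $\xi=\mu$ is injective on $\cB+\xi\cB$ and on $\cB-\cB$. Likewise, both maps $(u,v)\mapsto u(\mu)\pm\lambda v(\mu)$ are injective on $\cB^2$, since they separate even and odd powers of $\lambda$.

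Write $u,v$ also for the values at $\mu$, and define the one-qudit states
\begin{equation}\label{pure-example}
 \ket\psi=|\cB|^{-1/2}\sum_{u\in\cB}\ket u,\qquad \ket\phi=|\cB|^{-1/2}\sum_{v\in\cB}\ket{\lambda v}.
\end{equation}
By \eqref{beam-splitter},
\begin{align}
 U_{s,t}\ket{u,v}&=\ket{s(u+\lambda v),\,s(v-\lambda u)},\label{out-one}\\
 U_{s,t}\ket{u,\lambda v}&=\ket{s(u+\mu v),\,-t(u-v)},\label{out-two}\\
 U_{s,t}\ket{\lambda v,u}&=\ket{t(u+v),\,s(u-\mu v)}.\label{out-three}
\end{align}
Each output in \eqref{out-one} determines $(u,v)$, so $D_{Rz}(\psi\Vert\psi)=2\log|\cB|=2a^2\log2$. By \eqref{out-two}, $D_{Rz}(\psi\Vert\phi)$ is the entanglement entropy of $\Psi$. The same holds for $D_{Rz}(\phi\Vert\psi)$: substitute $v_i\mapsto N_i-1-v_i$ in \eqref{out-three} and exchange the outputs. Taking $(\rho,\sigma,\tau)=(\psi,\phi,\psi)$, Proposition~\ref{entanglement proposition} gives $\Tp(s,t)\ge a/(C\log a)$.

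For $\Ts$, let $\rho=\tau$ and $\sigma$ be the dephasings of $\psi$ and $\phi$ in the computational basis. Then $d_{Rz}(\rho,\rho)=\log|\cB|=a^2\log2$, whereas \eqref{digits} gives
\begin{equation}\label{dephased}
 2d_{Rz}(\rho,\sigma)\le\log\frac{|\cB+\xi\cB|}{|\cB|}+\log\frac{|\cB+\cB|}{|\cB|}\le2a\log6 .
\end{equation}
Thus $\Ts(s,t)\ge a/6$.

\emph{Lower bound in (ii).} Let $\mu=2$, and use \eqref{pure-example} with $\cB=\{0,\ldots,N-1\}$ and $N=\lfloor\sqrt{d/2}\rfloor$. If $x\pm\lambda y=0$ in $\F_d$ with $|x|,|y|<N$, then $d$ divides $x^2-2y^2$, which forces $x=y=0$. Hence $D_{Rz}(\psi\Vert\psi)=2\log N$. For the dephased states, $d_{Rz}(\rho,\rho)=\log N$, and counting supports as in \eqref{dephased} gives $2d_{Rz}(\rho,\sigma)\le\log6$. This proves the claim for $\Ts$.

For $\Tp$, it remains to bound the entropy of the first marginal $\eta$ of $N^{-1}\sum_{u,v}\ket{u+2v}\ket{u-v}$. Reduction modulo $d$ is injective on each output, since $3N\le d$. For $j\ge0$, label $y=u+2v$ by $(y\bmod3,\lfloor2^jy/N\rfloor)$. There are at most $9\cdot2^j$ labels. Changing $y$ within its class, with $u-v$ fixed, shifts $u$ and $v$ by a common integer of size at most $\lfloor2^{-j}N\rfloor$. As in Proposition~\ref{entanglement proposition}, the corresponding projection has weight at least $1-4\cdot2^{-j}$ in $\eta$. The eigenvalues $p_1\ge p_2\ge\cdots$ of $\eta$ therefore satisfy $\sum_{i>9\cdot2^j}p_i\le4\cdot2^{-j}$ for every $j$. Since $\sum_i(2i^2)^{-1}<1$, we conclude that $S(\eta)\le\sum_ip_i\log(2i^2)\le C$.
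\end{proof}

\section{Entropy growth without global weights}\label{further section}

\subsection{Convolutional strong subadditivity}

Let $Y_1,\ldots,Y_r$ be the symbols of $r$ base inputs, and let $Z$ be that of an added input. For nonzero $u\in\F_d^r$, the gain from adding $Z$ to the base with weights $u$ is
\[
 g(u)=h(u\cdot Y+Z)-h(u\cdot Y)\ge0 .
\]
It is a difference of two convolution entropies whenever the nonzero coefficients of each form are admissible.

Fix nonzero vectors $u,u^1,\ldots,u^k\in\F_d^r$, and let $A_j$ be the support of $u^j$.

\begin{definition}[Packing]
A set $P\subseteq\{1,\ldots,k\}$ is a \emph{packing} if the sets $A_j$, $j\in P$, are pairwise disjoint, and there are $\theta_j\in\F_d^\times$ with
\[
 u|_{A_j}=\theta_j\,u^j|_{A_j}\quad(j\in P),\qquad \sum_{j\in P}\theta_j=1 .
\]
\end{definition}

A packing with one element is exactly the situation of global weights.

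\begin{theorem}\label{packing theorem}
For real numbers $\alpha_1,\ldots,\alpha_k\ge0$, the following are equivalent.
\begin{enumerate}
\item The inequality $g(u)\le\sum_j\alpha_j\,g(u^j)$ holds for every $n$ and all input states.
\item It holds for diagonal states on $n=1+\sum_j(|A_j|-1)$ qudits.
\item There is a random packing $P$ with $\Pr(j\in P)\le\alpha_j$ for every $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a packing $P$, apply \eqref{stam} to the forms $\theta_j\,u^j\cdot Y$ with coefficients $\theta_j$. If some part of $u\cdot Y$ is left over, include it with coefficient zero. This gives $g(u)\le\sum_{j\in P}g(u^j)$. Averaging shows that (iii) implies (i), which trivially implies (ii).

Suppose that (iii) fails. Then there are positive numbers $c_1,\ldots,c_k,L$ with
\begin{equation}\label{separation}
 \sum_j\alpha_jc_j<L,\qquad \sum_{j\in P}c_j\ge L\quad\text{for every packing }P .
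\end{equation}
This is clear if there is no packing. Otherwise, strictly separate $\alpha$ from the closed convex set $\operatorname{conv}\{1_P\}+\mathbb R_{\ge0}^k$. The separating functional has nonnegative coefficients, and a small perturbation makes them positive.

Consider the $\F_d$-vector space with generators $e$ and $y_{ij}$, $i\in A_j$, subject to the relations
\[
 \sum_{i\in A_j}u^j_i\,y_{ij}=e,\qquad j=1,\ldots,k .
\]
Its dimension is the number $n$ in (ii). For small $p>0$, define independent variables $Y_i$ in this space as mixtures. For each $j$ with $i\in A_j$, the variable $Y_i$ selects $y_{ij}$ with probability $p^{c_j/|A_j|}$. With probability $p^L$ it is uniform on the space, and otherwise it is zero. Let $Z=e$ with probability $\varepsilon$, and $Z=0$ otherwise.

For nonzero $v$, the law $\pi_v$ of $v\cdot Y$ is at least $p^Ld^{-n}$ everywhere, and $1-\pi_v(0)$ is bounded by a positive power of $p$. Differentiating the entropy at $\varepsilon=0$ gives
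\begin{equation}\label{derivative}
 J(v):=\lim_{\varepsilon\downarrow0}\frac{g(v)}\varepsilon=\sum_x\pi_v(x)\log\frac{\pi_v(x)}{\pi_v(x+e)}=\log\frac1{\pi_v(e)}+o(1)\qquad(p\to0).
\end{equation}
If every $Y_i$ with $i\in A_j$ selects $y_{ij}$, then $u^j\cdot Y=e$. Thus $\pi_{u^j}(e)\ge p^{c_j}$.

We claim that $\pi_u(e)=O(p^L)$. The uniform option is used with probability at most $rp^L$. Consider any other pattern of selections that gives $u\cdot Y=e$. In the free space on the generators, there are then scalars $\theta_j$ with
\[
 \sum_{(i,j):\,Y_i\text{ selects }y_{ij}}u_i\,y_{ij}-e=\sum_j\theta_j\Big(\sum_{i\in A_j}u^j_i\,y_{ij}-e\Big).
\]
The coefficient of $e$ gives $\sum_j\theta_j=1$. If $\theta_j\ne0$ and $i\in A_j$, the coefficient of $y_{ij}$ shows that $Y_i$ selects $y_{ij}$ and that $u_i=\theta_ju^j_i$. Each $Y_i$ makes at most one selection, so $P=\{j:\theta_j\ne0\}$ is a packing. The pattern has probability at most $\prod_{j\in P}p^{c_j}\le p^L$. There are finitely many patterns, which proves the claim.

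By \eqref{separation} and \eqref{derivative}, $J(u)>\sum_j\alpha_jJ(u^j)$ for small $p$. Fixing such a $p$ and then taking $\varepsilon$ small contradicts (ii).
\end{proof}

\begin{corollary}[Necessity of compatibility]\label{ssa corollary}
Let $(a,b)$, $(l,m)$, and $(s,t)$ be admissible pairs. There is a finite $\alpha$ such that all states satisfy
\begin{equation}\label{relaxed-ssa}
 S\big((\rho\conv_{a,b}\sigma)\conv_{l,m}\tau\big)-S(\rho\conv_{a,b}\sigma)\le\alpha\big(S(\sigma\conv_{s,t}\tau)-S(\sigma)\big)
\end{equation}
if and only if $lbt=ms$. When $lbt\ne ms$, every $\alpha$ fails for some diagonal states of one qudit.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{packing theorem} with $k=1$, $u=(la/m,lb/m)$, and $u^1=(0,s/t)$. Here $n=1$, and a packing exists exactly when $lb/m=s/t$.
\end{proof}

The sufficiency of $lbt=ms$, with $\alpha=1$, is the weighted convolutional strong subadditivity of \cite{Goodarzi}.

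\subsection{Repeated inputs with arbitrary weights}

Let $m\ge2$ and $q\in(\F_d^\times)^m$, and let every symbol carry the same state $\rho$. Define $\Pi(q)$ as the least constant such that
\begin{equation}\label{plunnecke-definition}
 h(q\cdot X)-S(\rho)\le\Pi(q)\,D_1(\rho\Vert\rho)
\end{equation}
for all $n$ and $\rho$. When $q$ is admissible and the balanced beam splitter exists, this says that $\exp(S(\CA_q)-S(\rho))\le\delta[\rho]^{\Pi(q)}$ for the balanced doubling constant.

\begin{theorem}[Weighted Pl\"unnecke exponent]\label{plunnecke theorem}
The bounds \eqref{intro-plunnecke} hold for every $m\ge2$ and every $q\in(\F_d^\times)^m$.
\end{theorem}

\begin{proof}
Put $B=\hgt(q)$. After rescaling, $q$ is represented by integers of absolute value at most $B$. Since $h(q\cdot X)\le h(Y-q\cdot X)$, the left side of \eqref{plunnecke-definition} is at most $\Gamma(q)$. Corollary~\ref{row corollary} and $\gamma\le2\Gamma(-1)=2D_1(\rho\Vert\rho)$ give the upper bound.

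For the lower bound, first let the $X_i$ be Bernoulli variables of parameter $\varepsilon\to0$, as in \cite{Goodarzi}. A form with $j$ nonzero coefficients then has entropy $j\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. Hence $\Pi(q)\ge m-1\ge1$.

Next let the $X_i$ be uniform on an interval of $N=\lceil dB^{-2/3}\rceil$ residues, so that $D_1(\rho\Vert\rho)\le\log2$. The function $\chi(x)=\E\,\omega_d^{xX_1}$ satisfies $|\chi(x)|\le d/(2N\|x\|)$ for $x\ne0$, and $\sum_x|\chi(x)|^2=d/N$. For each $x\ne0$, some index $i$ has $\|xq_i\|\ge B$, and at least one of the indices $1,2$ differs from $i$. Therefore
\[
 \sum_{x\ne0}\prod_i|\chi(xq_i)|^2\le\Big(\frac d{2NB}\Big)^2\sum_x\big(|\chi(xq_1)|^2+|\chi(xq_2)|^2\big)=\frac{d^3}{2N^3B^2}\le\frac12 .
\]
By Parseval's identity, $q\cdot X$ has collision probability at most $3/(2d)$. It follows that
\[
 H(q\cdot X)-H(X_1)\ge\log\frac{2d}{3N}\ge\tfrac23\log B-\log3,
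\]
and so $\Pi(q)\ge\frac23\log_2B-2$. The two examples give $m\le2\Pi(q)$ and $\log_2B\le\frac92\Pi(q)$, which completes the proof.
\end{proof}

\section{Conclusion}\label{conclusion section}

The price of leaving global weights depends on how many copies of the relevant input the hypotheses allow us to use. In convolutional strong subadditivity only one copy of the base is available, and no finite constant survives. In the triangle inequality the middle state can be copied, but each copy must be paid for, which leads to the constant $\|s/t\|$. For pure or repeated inputs the hypotheses also control a doubling constant. Whole circuits of copies then become available, and the dependence on the weights is at most logarithmic.

Three gaps remain. We have determined $T(s,t)$ only up to a factor of $20$. We do not know whether the typical pure-state constant has order exactly $\sqrt{\log d}$. We also do not know whether the factor $e^{C\sqrt{\log m}}$ in \eqref{intro-plunnecke} can be removed, which is a quantum entropic form of a question on sums of dilates raised in \cite{Bukh,BushZhao}.

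\end{document}
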